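# EMPIRICAL MEASURES OF INDEPENDENT SUMS AND KANTOROVICH TRANSPORT DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real random variable $X$ with law $\mu$ and finite $p$-th moment, let $T_{p,n}(X)=\mathbb E(W_p^p(\mu_n,\mu))$, where $\mu_n$ is the empirical measure of $n$ independent copies of $X$. We study the best constant in the inequality $T_{p,n}(X_1+\dots+X_k)\le K\sum_i T_{p,n}(X_i)$ for independent summands. For $1\le p<2$, it is at most $C/(2-p)$, whatever $k$ and $n$. For fixed $k\geq 2$, its exact order in $n$ is $(\log n)^{1-1/k}$ if $p=2$, and $n^{(p/2-1)(1-1/k)}$ if $p>2$. The class of laws whose empirical measures converge in $W_p$ at the rate $1/\sqrt n$ is closed under convolution if and only if $p<2$. For $p<2$ and identically distributed summands in this class, we also obtain a dimension-free bound for sliced distances and a central limit theorem for the Bobkov–Ledoux functional $J_p$.

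*Mathematics Subject Classification.* Primary 60B10, 60E15, 60G50; Secondary 62G30.

**Contents.** 1 Introduction. 2 Reduction to the functional $J_p$. 3 Subadditivity for $1\le p<2$. 4 Upper bounds for $p\ge2$. 5 Lower bounds and loss of the standard rate. 6 Identically distributed summands.

## 1 Introduction

The subject of this paper is the effect of independent summation on the speed of convergence of one-dimensional empirical measures.

Let $1\le p<\infty$, and let $X$ be a real random variable with law $\mu$, distribution function $F$ and finite $p$-th moment. If $\mu_n$ is the empirical measure of $n$ independent copies of $X$, set

$$T_{p,n}(X)=\mathbb E\big(W_p^p(\mu_n,\mu)\big),$$

where $W_p$ is the Kantorovich distance of order $p$. Bobkov and Ledoux [B-L, Corollaries 3.6 and 5.10] proved that the *standard rate* $T_{p,n}(X)=O(n^{-p/2})$ holds if and only if

$$J_p(X)=\int_{\{0<F<1\}}\frac{[F(x)(1-F(x))]^{p/2}}{f(x)^{p-1}}\,dx<\infty .$$

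Here $f$ is the density of the absolutely continuous component of $\mu$.

Can a sum of independent variables be harder to approximate than its terms? To make the question precise, denote by $K_p(k,n)$ the least constant such that

$$T_{p,n}(X_1+\dots+X_k)\le K_p(k,n)\sum_{i=1}^k T_{p,n}(X_i)\tag{1.1}$$

for all independent real $X_1,\dots,X_k$ with finite $p$-th moments. When $n=1$, we have $T_{p,1}(X)=\mathbb E|X-\widetilde X|^p$ with $\widetilde X$ an independent copy of $X$. For $1\le p\le2$, (1.1) is then the inequality of von Bahr and Esseen [B-E], and for $p=2$ it is the additivity of the variance.

For $n>1$, the empirical measure of the sum is not the convolution of the empirical measures of the terms, so the triangle inequality does not give (1.1). Independence is essential when $p>1$. Indeed, two dependent uniform variables may add up to a variable with two values, for which $T_{p,n}$ is of order $n^{-1/2}$.

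Some cases of the standard rate for sums are known. Finiteness of $J_1$ means membership in the Lorentz space $L^{2,1}$, and is therefore stable under addition [B-L, Section 3.1]. For $p<2$, sums of variables with positive Cheeger constants have the standard rate, by the tensorization theorem of [B-H] and [B-L, Theorem 5.5]. The only general comparison of such costs under convolution that we know of is Proposition 4.2(e) in the arXiv version of [S-G-N]. It asserts the opposite inequality for the two-sample quadratic cost, but this cannot hold in general. A symmetric Bernoulli variable on $\{0,1\}$ has cost of order $n^{-1/2}$, whereas its sum with an independent uniform variable on $[0,1]$ is uniform and has cost of order $1/n$.

We now describe the results. Section 2 reduces the problem to the functional $J_p$. Section 3 proves that, with an absolute constant $C$,

$$K_p(k,n)\le \frac{C}{2-p}\qquad(1\le p<2,\ \ k,n\ge1),$$

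and that $J_p$ satisfies the same inequality.

Sections 4 and 5 determine the order of $K_p(k,n)$ in the remaining range. For $k,n\ge2$, up to factors depending only on $p$ and $k$,

$$K_2(k,n)\asymp(\log n)^{1-1/k},\qquad K_p(k,n)\asymp n^{(p/2-1)(1-1/k)}\quad(p>2).$$

Thus the exponent $p=2$, at which (1.1) is an identity for $n=1$, is the first at which it fails to hold uniformly in $n$. For every $p\geq2$ we also construct a compactly supported law with the standard rate whose convolution square does not have it. This contrasts with the Poincaré constant, which is subadditive under convolution [B-U].

Section 6 treats identically distributed summands with finite $J_p$, $p<2$. It gives the standard rate in the sliced distance for the corresponding product measures, with a constant independent of the dimension. Earlier results of this kind assume log-concavity [N-S-G-K], or take as a hypothesis the finiteness of the spherical average of $J_p$ over the projections [M-B-W]. The section ends with the convergence of $J_p$ along the central limit theorem.

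The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

## 2 Reduction to the functional $J_p$

This section shows that, at a given sample size, any law may be replaced by a nearby one whose $J_p$ is no larger than its transport cost suggests. It also fixes the notation for sums.

### 2.1 Known facts

Put $\tau=F(1-F)$. Let $w=\tau^{p/2}f^{1-p}$ where $\tau>0$ and $w=0$ elsewhere, so that $J_p=\int w$. Where $f=0$, we read $f^{1-p}$ as $\infty$ if $p>1$ and as $1$ if $p=1$. When $J_p$ is finite,

$$\sqrt\tau=w^{1/p}f^{1-1/p}\quad\text{a.e.}\tag{2.1}$$

Let $F_n$ be the distribution function of $\mu_n$, and $F^{-1}(t)=\inf\{x:F(x)\ge t\}$. We use the following from [B-L] (Theorems 2.10, 3.2 and 5.3, Corollary A.22, Lemma 3.8):

$$W_p^p(\mu_n,\mu)=\int_0^1|F_n^{-1}-F^{-1}|^p\,dt,\qquad T_{p,n}(X)\le(5p)^p\,n^{-p/2}J_p(X);\tag{2.2}$$

$$J_p(X)=\int_0^1(t(1-t))^{p/2}\,(F^{-1})'(t)^p\,dt\quad\text{if $F^{-1}$ is absolutely continuous};\tag{2.3}$$

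$$\mathbb E\big(F_n(x)-F(x)\big)^+\ge c_0\sqrt{\tau(x)/n}\quad\text{if } n\tau(x)\ge\tfrac14,\qquad c_0=\tfrac14\,5^{-4}.\tag{2.4}$$

Both $T_{p,n}$ and $J_p$ are invariant under translations and reflection, and homogeneous of degree $p$. If $X$ and $X'$ are defined on the same space, sampling the pair $(X,X')$ and applying the triangle inequality gives

$$T_{p,n}(X)^{1/p}\le T_{p,n}(X')^{1/p}+2\|X-X'\|_p.\tag{2.5}$$

### 2.2 Regularization at a fixed sample size

**Lemma 2.1.** *Let $(x_j,y_j)$ be finitely many disjoint bounded intervals with $n\tau(x_j)\ge1/4$. Then*

$$T_{p,n}(X)\ge\sum_j(y_j-x_j)^p\Big[c_0\sqrt{\tau(x_j)/n}-\mu\big((x_j,y_j)\big)\Big].$$

*Proof.* If $F(y_j-)<t\le F_n(x_j)$, then $F_n^{-1}(t)\le x_j<y_j\le F^{-1}(t)$. Since the intervals are disjoint and $p\ge1$, (2.2) gives

$$W_p^p(\mu_n,\mu)\ge\sum_j(y_j-x_j)^p\big(F_n(x_j)-F(y_j-)\big)^+ .$$

Take expectations and use (2.4). □

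The next statement is an estimate of a weighted $K$-functional, of a kind familiar from Ditzian and Totik [D-T]. The grid in its proof comes from that theory.

**Proposition 2.2** (Regularization). *Let $X=F^{-1}(U)$ have a finite $p$-th moment, with $U$ uniform on $(0,1)$. For each $n\geq 1$ there is a function $Q$ such that $X'=Q(U)$ satisfies*

$$\mathbb E|X-X'|^p\le5\,T_{p,n}(X),\qquad J_p(X')\le C^p\,n^{p/2}\,T_{p,n}(X).$$

*Proof.* Write $T=T_{p,n}(X)$. Choose points $t_j=\sin^2\theta_j$, $0\le j\le m$, running from $t_0=\frac1{2n}$ to $t_m=1-t_0$, with the $\theta_j\in(0,\pi/2)$ equally spaced at a step

$$h\in\Big[\frac{c_0}{16\sqrt n},\frac{c_0}{8\sqrt n}\Big].$$

For $n=1$, take $m=0$. Put $x_j=F^{-1}(t_j)$ and $\ell_j=x_{j+1}-x_j$. Let $Q$ interpolate linearly between the points $(t_j,x_j)$, and be constant on $(0,t_0]$ and on $[t_m,1)$.

On $[t_0,t_m]$, the function $\varphi=\sqrt{t(1-t)}=\frac12\sin2\theta$ is at least $\frac1{2\sqrt n}\ge h$, and it is $1$-Lipschitz in $\theta$. If $\varphi_j$ is its minimum on $[t_j,t_{j+1}]$, then $\varphi\le2\varphi_j$ there. As $dt=2\varphi\,d\theta$,

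$$2\varphi_jh\le t_{j+1}-t_j\le4\varphi_jh\le\frac{c_0\varphi_j}{2\sqrt n}.$$

When $\ell_j>0$ we have $t_j\le F(x_j)\le F(x_{j+1}-)\le t_{j+1}$. Lemma 2.1 therefore yields

$$T\ge\frac{c_0}{2\sqrt n}\sum_j\varphi_j\ell_j^p .$$

Consequently $\int_{t_0}^{t_m}|F^{-1}-Q|^p\le\sum_j(t_{j+1}-t_j)\ell_j^p\le T$, and by (2.3),

$$J_p(X')\le\sum_j(2\varphi_j)^p\ell_j^p\,(2\varphi_jh)^{1-p}\le(16/c_0)^p\,n^{p/2}\,T.$$

Finally, with probability at least $(1-t_0)^n\ge\frac12$, the whole sample lies in $[x_0,\infty)$. Hence $\int_0^{t_0}(x_0-F^{-1})^p\le2T$. The interval $(t_m,1)$ is handled in the same way. □

### 2.3 Notation for sums

In what follows, $X_1,\dots,X_k$ are independent, $S=X_1+\dots+X_k$, and $Y_i=S-X_i$. The symbols $F,f,\tau,w$ refer to $S$, and $F_i,f_i,\tau_i,w_i$ to $X_i$. The measure with density $\mathbb Ef_i(\cdot-Y_i)$ is dominated by the law of $S$, so

$$\mathbb Ef_i(x-Y_i)\le f(x)\quad\text{for a.e. }x.\tag{2.6}$$

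By Fubini's theorem, an identity valid a.e., such as (2.1), holds almost surely at the point $x-Y_i$ for a.e. $x$.

For $j\ge1$, put $x_j=F^{-1}(1-2^{-j})$ and $B_j=[x_j,x_{j+1})$. Then

$$\mathbb P\{S>x_j\}\le2^{-j},\qquad 2^{-j-1}<1-F(x)\le2^{-j}\quad(x\in B_j).$$

The blocks $B_j$ partition $\{\frac12\le F<1\}$. Up to a null set, the reflected blocks of $-S$ cover the rest of $\{\tau>0\}$. It will therefore suffice to make estimates on the $B_j$.

## 3 Subadditivity for $1\le p<2$

This section proves (1.1) with a constant independent of both the sample size and the number of summands.

**Theorem 3.1** (Subadditivity below the quadratic exponent). *Let $1\le p<2$, and let $X_1,\dots,X_k$ be independent with finite $p$-th moments. Then*

$$J_p(S)\le\frac C{2-p}\sum_{i=1}^kJ_p(X_i),\tag{3.1}$$

*and for every $n\ge1$,*

$$T_{p,n}(S)\le\frac C{2-p}\sum_{i=1}^kT_{p,n}(X_i).\tag{3.2}$$

The second inequality assumes nothing about densities or supports, so it applies to slow rates as well as to the standard one.

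Put $r=1-p/2\in(0,\frac12]$ and $\Psi(u)=\min(u,u^{-1/2})^r$. Summing two geometric series gives

$$\sum_{j\ge1}\big[2^{-jr}+\Psi(2^ju)\big]\le\frac C{2-p}\qquad(u>0).\tag{3.3}$$

The main step is an estimate on a single block.

**Lemma 3.2.** *Assume that all $J_p(X_i)$ are finite. For each $j\ge1$ there are numbers $\lambda_i\ge1/k$ with $\sum_i\lambda_i\le2$ such that*

$$\int_{B_j}w\le18\sum_{i=1}^k\lambda_i^r\int w_i(z)\Big[2^{-jr}+\Psi\Big(\frac{2^j\tau_i(z)}{\lambda_i}\Big)\Big]dz .$$

*Proof.* Let $\xi=2^{j/2}\mathbf 1_{\{S>x_j\}}$, so that $\mathbb E\xi^2\le1$. Introduce the martingale $\xi_i=\mathbb E(\xi\mid X_1,\dots,X_i)$ and its differences $d_i=\xi_i-\xi_{i-1}$. Take $\lambda_i=\mathbb Ed_i^2+1/k$.

Write $\mathbb E_i$ for integration in $X_i$ alone, and define $\gamma_i(z)$ by

$$\mathbb E_i\big(d_i\mathbf 1_{\{X_i>z\}}\big)=\sqrt{\tau_i(z)}\,\gamma_i(z),$$

with $\gamma_i(z)=0$ if $\tau_i(z)=0$. The left-hand side is the covariance of $\xi_i$ and $\mathbf 1_{\{X_i>z\}}$ with respect to $X_i$. Its absolute value is at most $(\tau_i(z)\,\mathbb E_id_i^2)^{1/2}$. It is also at most $2^{j/2}\tau_i(z)$, because $0\le\xi_i\le2^{j/2}$. Thus, with $s=2^j\tau_i(z)$,

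$$\mathbb E\gamma_i(z)^2\le\min(\lambda_i,s).\tag{3.4}$$

For $l\ne i$, the difference $d_l$ is orthogonal to every bounded function of $X_i$. Hence, when $\tau_i(z)>0$,

$$\mathbb P\{z+Y_i\ge x_j\}\le\mathbb P\{S>x_j\mid X_i>z\}
\le2^{-j}+2^{-j/2}\,\frac{\sqrt{\tau_i(z)}\ \mathbb E\gamma_i(z)}{\mathbb P\{X_i>z\}}
\le2^{-j}+\sqrt{\lambda_i/s}.\tag{3.5}$$

Now let $x\in B_j$. We have

$$\operatorname{Cov}(\mathbf 1_{\{S>x\}},\xi)=2^{j/2}(1-F(x))F(x_j)\ge\tfrac13\sqrt{\tau(x)}.$$

Expand $\xi-\mathbb E\xi=\sum_i d_i$ and integrate the $i$-th term in $X_i$ first. By (2.1), Hölder's inequality and (2.6), for a.e. $x\in B_j$,

$$\sqrt{\tau(x)}\le3\sum_i\mathbb E\big[(\sqrt{\tau_i}\,|\gamma_i|)(x-Y_i)\big]\le3f(x)^{1-1/p}\sum_iH_i(x)^{1/p},$$

where $H_i(x)=\mathbb E[(w_i|\gamma_i|^p)(x-Y_i)]$ is finite a.e. Another application of Hölder's inequality gives

$$w(x)\le3^p\Big(\sum_i\lambda_i\Big)^{p-1}\sum_i\lambda_i^{1-p}H_i(x)\le18\sum_i\lambda_i^{1-p}H_i(x).$$

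Moreover,

$$\int_{B_j}H_i=\int w_i(z)\,\mathbb E\big(|\gamma_i(z)|^p\mathbf 1_{\{z+Y_i\in B_j\}}\big)dz .$$

By Hölder's inequality with exponents $2/p$ and $1/r$, together with (3.4) and (3.5), the last expectation is at most

$$\min(\lambda_i,s)^{p/2}\,\min\big(1,\,2^{-j}+\sqrt{\lambda_i/s}\big)^r .$$

Multiply this by $\lambda_i^{1-p}$. If $s\le\lambda_i$, the result is at most $\lambda_i^r(s/\lambda_i)^r$, since $p/2\ge r$. If $s>\lambda_i$, it is at most $\lambda_i^r[2^{-jr}+(\lambda_i/s)^{r/2}]$. In both cases it is at most $\lambda_i^r[2^{-jr}+\Psi(s/\lambda_i)]$. □

*Proof of Theorem 3.1.* For $\lambda\le2$ we have $\lambda^r\le2$ and

$$\lambda^r\Psi(s/\lambda)=\min(s,\lambda^{3/2}s^{-1/2})^r\le2\Psi(s).$$

Sum Lemma 3.2 over $j$ using (3.3), and do the same for $-S$. This proves (3.1).

For (3.2), write $X_i=F_i^{-1}(U_i)$ with independent uniform $U_i$, and take $X_i'$ from Proposition 2.2. Put $S'=\sum_i X_i'$. The differences $V_i=X_i-X_i'$ are independent. The von Bahr–Esseen inequality [B-E] states that $\mathbb E|\sum\eta_i|^p\le2\sum\mathbb E|\eta_i|^p$ for independent centered variables and $1\le p\le2$. It gives

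$$\mathbb E\Big|\sum_i(V_i-\mathbb EV_i)\Big|^p\le C\sum_iT_{p,n}(X_i).$$

By (2.2), (3.1) and Proposition 2.2,

$$T_{p,n}(S')\le\frac C{2-p}\sum_iT_{p,n}(X_i).$$

Apply (2.5) to $S$ and $S'+\sum_i\mathbb EV_i$. □

## 4 Upper bounds for $p\ge2$

When $p\ge2$, the contributions of the blocks $B_j$ need not be summable. We show that their $k$-th powers are, after a suitable normalization. Constants in this section depend on $p$ and $k$. For $n\ge2$, set

$$\Theta_2(n)=\log n,\qquad\Theta_p(n)=n^{p/2-1}\quad(p>2).$$

**Theorem 4.1** (Upper bound on the loss). *Let $p\ge2$, $k\geq1$ and $n\ge2$. For independent $X_1,\dots,X_k$ with finite $J_p$,*

$$T_{p,n}(S)\le C_{p,k}\,n^{-p/2}\,\Theta_p(n)^{1-1/k}\max_iJ_p(X_i).\tag{4.1}$$

*Moreover, $K_p(k,n)\le C_{p,k}\,\Theta_p(n)^{1-1/k}$.*

Define

$$R_j=\int_{B_j}f^{1-p},\qquad E_j=2^{-j(p-1)}R_j .$$

**Lemma 4.2.** *If $J_p(X_i)\le1$ for all $i$, then $\sum_{j\ge1}2^{j(p/2-1)}E_j^k\le C_{p,k}$.*

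The idea is to bound $E_j$ once through each coordinate and to multiply the $k$ bounds, as in the Loomis–Whitney inequality [L-W]. The function $M_i$ below is a variant of Muckenhoupt's function [Mu].

*Proof.* Empty blocks contribute nothing, so consider $j$ with $x_j<x_{j+1}$.

*Step 1: $E_j$ is bounded.* The Efron–Stein inequality $\operatorname{Var}(g)\le\sum_i\mathbb E\operatorname{Var}_i(g)$ [E-S], applied to $g=\mathbf 1_{\{S>x\}}$, gives $\tau(x)\le\sum_i\mathbb E\tau_i(x-Y_i)$. By (2.1), Hölder's inequality and (2.6),

$$\tau(x)^pf(x)^{1-p}\le k^{p-1}\sum_i\mathbb E\big[(w_i\tau_i^{p/2})(x-Y_i)\big]\quad\text{a.e. on }B_j.$$

On $B_j$ we have $\tau\ge2^{-j-2}$. Also, since $p\ge2$,

$$\tau_i(z)^{p/2}\,\mathbb P\{z+Y_i\in B_j\}\le\mathbb P\{X_i>z\}\,\mathbb P\{Y_i\ge x_j-z\}\le2^{-j}.$$

Integration over $B_j$ yields $E_j\le(4k)^p$.

*Step 2: comparison of capacities.* Put

$$\kappa=R_j^{-1/(p-1)},\qquad\kappa_i=\Big(\int_{B_j}f_i(x-Y_i)^{1-p}dx\Big)^{-1/(p-1)}.$$

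Let $q=p/(p-1)$ and $u=f^{1-p}/R_j$ on $B_j$. Then $\int_{B_j} u=1$ and $\int_{B_j} u^qf=\kappa$. Hölder's inequality gives $\int_{B_j}u(x)^qf_i(x-Y_i)\,dx\ge\kappa_i$. By (2.6), it follows that $\mathbb E\kappa_i\le\kappa$.

*Step 3: a bound through each coordinate.* Set $G_i(z)=\mathbb P\{X_i\ge z\}$, $m_i=F_i^{-1}(1/2)$, and

$$M_i(z)=G_i(z)^{p-1}\Big(1+\int_{m_i}^{\max(z,m_i)}f_i^{1-p}\Big).$$

The event $A=\{S\ge x_{j+1}\}$ satisfies $2^{-j-1}\le\mathbb P(A)\le2^{-j}$. Consider the functions of $Y_i$ given by

$$P_i=\mathbb P(A\mid Y_i),\qquad P_i'=\mathbb P\{S>x_j\mid Y_i\},\qquad V_i=P_i'+2^{-j}\kappa_i/\kappa .$$

By Step 2, $\mathbb EV_i\le4\,\mathbb P(A)$. Let $\varepsilon=1/(10k)$. Since $\mathbb P\{G_i(X_i)\le s\}\le s$ for all $s\geq0$, and $X_i$ is independent of $Y_i$,

$$\mathbb P\{G_i(X_i)<\varepsilon P_i\}\le\varepsilon\,\mathbb P(A).$$

In addition,

$$\mathbb P\big(A\cap\{P_i<\varepsilon V_i\}\big)=\mathbb E\big(P_i\mathbf 1_{\{P_i<\varepsilon V_i\}}\big)\le4\varepsilon\,\mathbb P(A).$$

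Hence there is an event $A'\subset A$ with $\mathbb P(A')\ge2^{-j-2}$ on which $G_i(X_i)\ge\varepsilon^2V_i$ for all $i$.

We claim that $M_i(X_i)\ge cE_j$ almost surely on $A'$, for every $i$. If $P_i'>1/2$, then $M_i(X_i)\ge(\varepsilon^2/2)^{p-1}$, and Step 1 applies. If $P_i'\le1/2$, then $x_j-Y_i\ge m_i$, while $x_{j+1}-Y_i\le X_i$ on $A$. Thus $B_j-Y_i\subset[m_i,X_i]$, and

$$M_i(X_i)\ge\big(\varepsilon^22^{-j}\kappa_i/\kappa\big)^{p-1}\kappa_i^{1-p}=\varepsilon^{2(p-1)}E_j .$$

(If $\kappa_i=0$, the left-hand side is infinite.) The claim follows.

*Step 4: summation.* If $z_1+\dots+z_k\ge x_{j+1}$, then $\prod_iG_i(z_i)\le\mathbb P(A)\le2^{-j}$. So $\Pi=\prod_iG_i(X_i)$ satisfies $2^j\Pi\le1$ on $A$, and Step 3 gives

$$E_j^k\le C\,2^j\,\mathbb E\Big(\mathbf 1_{\{2^j\Pi\le1\}}\prod_iM_i(X_i)\Big).$$

Multiply by $2^{j(p/2-1)}$ and sum over $j$. By independence,

$$\sum_j2^{j(p/2-1)}E_j^k\le C\,\mathbb E\Big(\Pi^{-p/2}\prod_iM_i(X_i)\Big)=C\prod_i\mathbb E\,\frac{M_i(X_i)}{G_i(X_i)^{p/2}} .$$

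On $\{X_i>z\}$ we have $G_i(X_i)\le1-F_i(z)$. By Fubini's theorem, the $i$-th factor is at most

$$1+\int_{\{1/2\le F_i<1\}}(1-F_i)^{p/2}f_i^{1-p}\le1+2^{p/2}J_p(X_i).\qquad\square$$

*Proof of Theorem 4.1.* By homogeneity, assume that $J_p(X_i)\le1$ for all $i$. Choose $L$ with $2^L\le n<2^{L+1}$. Let $\widehat S$ be $S$ truncated from above at $x_{L+1}$, and from below at the corresponding point for the left tail.

We have $\int_{B_j}w\le2^{j(p/2-1)}E_j$. By Hölder's inequality and Lemma 4.2,

$$\sum_{j\le L}\int_{B_j}w\le C\Big(\sum_{j\le L}2^{j(p/2-1)}\Big)^{1-1/k}\le C\,\Theta_p(n)^{1-1/k}.$$

With the same estimate on the left, this gives $J_p(\widehat S)\le C\,\Theta_p(n)^{1-1/k}$.

The length of $B_j$ satisfies $|B_j|^p\le R_j(\int_{B_j}f)^{p-1}\le E_j$, and Lemma 4.2 gives $E_j\le C\,2^{-j(p/2-1)/k}$. Therefore

$$\|(S-x_{L+1})^+\|_p\le\sum_{j>L}|B_j|\,2^{-j/p}\le C\big(n^{-1-(p/2-1)/k}\big)^{1/p}.$$

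The left tail is similar, so $\|S-\widehat S\|_p^p\le Cn^{-p/2}\Theta_p(n)^{1-1/k}$. Now (2.2) and (2.5) give (4.1).

For arbitrary summands with finite $p$-th moments, apply (4.1) to the variables $X_i'$ of Proposition 2.2. Then use (2.5) together with $\|S-\sum_i X_i'\|_p\le\sum_i\|X_i-X_i'\|_p$. □

## 5 Lower bounds and loss of the standard rate

This section shows that Theorem 4.1 has the right order in $n$, and that the standard rate can be lost for a fixed law.

**Theorem 5.1** (Lower bound on the loss). *For $p\ge2$ and $k,n\ge2$,*

$$K_p(k,n)\ge c_{p,k}\,\Theta_p(n)^{1-1/k},$$

*and bounded summands suffice to show this.*

**Theorem 5.2** (Stability of the standard rate). *The class of laws with finite $J_p$ is closed under convolution if $1\le p<2$. For each $p\ge2$, there are bounded independent identically distributed $X_1,X_2$ with $J_p(X_1)<\infty$ and $J_p(X_1+X_2)=\infty$.*

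The first assertion of Theorem 5.2 is contained in (3.1). For bounded variables, $T_{p,n}$ is continuous in $p$. Theorem 5.1 therefore also shows that the constant in (3.2) must tend to infinity as $p\uparrow2$.

### 5.1 The case $p>2$

*Proof of Theorem 5.1 for $p>2$.* Let $\eta=(2n)^{-1/k}$. Let each $X_i$ be $0$ with probability $1-\eta$, and uniform on $[0,1]$ otherwise. Then $J_p(X_i)\le\eta^{1-p/2}$, so

$$T_{p,n}(X_i)\le C_{p,k}\,n^{-p/2+(p/2-1)/k}.$$

On the other hand, $\mathbb P\{S>k-1\}\le\frac1{2n}$ and $\mathbb P\{S\ge k-\frac12\}\ge(2k)^{-k}\frac1{2n}$. With probability at least $1/2$, no sample point of $S$ exceeds $k-1$. On that event, a mass of at least $(2k)^{-k}/(2n)$ must be moved a distance of at least $1/2$. Thus $T_{p,n}(S)\ge c_{p,k}/n$, and the ratio has the required order. □

*Proof of Theorem 5.2 for $p>2$.* If a distribution function equals $cx^b$ to the right of $0$, the corresponding $w$ is of order $x^{p-1-b(p/2-1)}$ near $0$. Take $F_1(x)=F_2(x)=x^b$ on $[0,1]$, with $b=p/(p-2)$. Then $w_1$ is bounded. The sum has $F(x)=cx^{2b}$ on $[0,1]$, so $w$ is of order $1/x$ near $0$. □

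### 5.2 A family of measures for $p=2$

A geometric variable on $\{0,\dots,N^k-1\}$ is the sum of $k$ independent terms, given by its digits in base $N$. The supports of the terms have about $kN$ gaps in all, while that of the sum has about $N^k$. We fill the gaps with a thin density, so that all of them contribute comparable amounts to $J_2$.

Let $\ell\geq1$ be an integer, $A\subset\{0,\dots,\ell-1\}$ a set containing $0$, and $\Lambda\ge1$. Put $a(x)=\max\{a\in A:a\le x\}$. Define a finite measure $\alpha=\alpha(A,\ell,\Lambda)$ by

$$\alpha=\sum_{a\in A}e^a\delta_a+\rho(x)\,dx,\qquad\rho(x)=\Lambda^{-1}e^{(x+a(x))/2}\,\mathbf 1_{[0,\ell)}(x).$$

For $0\le x<\ell$, the atoms in $[0,x]$ have total mass at most $2e^{a(x)}$. The integrals of $\rho$ over $[0,a(x)]$ and $[a(x),x]$ are at most $e^{a(x)}$ and $2\rho(x)$ respectively. Hence

$$\frac{\alpha([0,x])}{\rho(x)}\le3\Lambda e^{-(x-a(x))/2}+2,\qquad\int_0^\ell\frac{\alpha([0,x])}{\rho(x)}\,dx\le6|A|\Lambda+2\ell.\tag{5.1}$$

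Let $\sigma_A$ be the counting measure on $A$, and let $\omega=e^{-x/2}\mathbf 1_{\{x>0\}}dx$, which has mass $2$. Then

$$\sigma_A\le e^{-x}\alpha\le\sigma_A*(\delta_0+\Lambda^{-1}\omega).\tag{5.2}$$

Multiplication by $e^{-x}$ commutes with convolution. Also, for any set $D$ of integers, the density of $\sigma_D*\omega$ is at most $(1-e^{-1/2})^{-1}\le3$.

### 5.3 Sharpness at $p=2$

*Proof of Theorem 5.1 for $p=2$.* Taking all but one summand constant shows that $K_2(k,n)\ge1$. We may therefore assume that $n$ is large in terms of $k$. Put

$$N=\Big\lfloor\Big(\frac{\log n}{3k}\Big)^{1/k}\Big\rfloor,\qquad\ell=N^k,$$

so that $n\ge e^{3k\ell}$, and assume that $\ell\ge27k$. Let $A_i=\{dN^{i-1}:0\le d<N\}$, and let $X_i$ have law proportional to $\alpha_i=\alpha(A_i,\ell,\ell)$. By (5.1), $J_2(X_i)\le7N\ell$. Thus

$$\sum_iT_{2,n}(X_i)\le CkN\ell/n.\tag{5.3}$$

Let $\beta=\alpha_1*\dots*\alpha_k$. The convolution of the $\sigma_{A_i}$ is the counting measure $\sigma$ on $\{0,\dots,\ell-1\}$. Furthermore,

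$$(\delta_0+\ell^{-1}\omega)^{*k}=\delta_0+\ell^{-1}\omega*\pi,$$

where $\pi$ has mass at most $k(1+2/\ell)^k\le3k$. By (5.2),

$$\sigma\le e^{-x}\beta\le\sigma+9k\ell^{-1}\,dx .$$

The total mass of $\beta$ satisfies $e^{\ell-1}\le\|\beta\|\le e^{2k\ell}$.

Fix an integer $0\le a<\ell/2$ and put $t=e^a/\|\beta\|$. Then $t\le1/6$ and $nt\ge\ell^2$. On $[a,a+1)$ we have $t\le F\le3t$, and hence $\tau\ge t/2$. On $(a,a+1)$, the law of $S$ has a density bounded by $b=27kt/\ell$. Set

$$h=\frac{c_0}{2b}\sqrt{\frac t{2n}}=\frac{c_0\,\ell}{54k\sqrt{2nt}}\le1 .$$

The interval $(a,a+1)$ contains at least $1/(2h)$ disjoint open intervals of length $h$. Each contributes at least $bh^3$ to the sum in Lemma 2.1. Together they contribute at least $bh^2/2=c\,\ell/(kn)$.

Summing over $a$ gives $T_{2,n}(S)\ge c\,\ell^2/(kn)$. Comparison with (5.3) yields

$$K_2(k,n)\ge c\,N^{k-1}/k^2\ge c_k(\log n)^{1-1/k}.\qquad\square$$

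### 5.4 A fixed counterexample at $p=2$

*Proof of Theorem 5.2 for $p=2$.* We nest rescaled copies of the measures $\alpha$. Set $s_0=1$, and for $m\ge1$,

$$N_m=2^m,\qquad\ell_m=2^{N_m},\qquad s_m=\frac{s_{m-1}}{4\ell_m},\qquad\Lambda_m=(s_mN_m)^{-2}\ge1 .$$

Let $A_m=\{0,1,2,4,\dots,2^{N_m-2}\}$, which has $N_m$ elements, and let $\alpha_m=\alpha(A_m,\ell_m,\Lambda_m)$. Every integer has at most three ordered representations as a sum of two elements of $A_m$. In particular, $|A_m+A_m|\ge N_m^2/3$.

The intervals $I_m=s_m\cdot(\frac14,\ell_m]$ partition $(0,\frac14]$. Define weights $v_m$ by $v_0=1$ and

$$v_{m-1}=v_m\big(1+\alpha_m((\tfrac14,\ell_m])\big).$$

On $I_m$, let $\mu$ be $v_m$ times the image of $\alpha_m|_{(1/4,\ell_m]}$ under $x\mapsto s_mx$. Since $v_m\to0$, $\mu$ is a probability measure on $(0,\frac14]$, and $\mu((0,s_m/4])=v_m$. Let $X_1,X_2$ be independent with law $\mu$.

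Fix $m$ and drop it from the notation. After dividing lengths by $s$ and masses by $v$, the restriction of $\mu$ to $[0,s\ell]$ becomes

$$\alpha'=\zeta+\alpha|_{(1/4,\ell]},$$

where $\zeta$ is a probability measure on $[0,\frac14]$. For $x>\frac14$ we have $\alpha'([0,x])\le\alpha([0,x])$. By (5.1), the contribution of $I_m$ to $J_2(X_1)$ is at most

$$s^2(6N\Lambda+2\ell)\le6\cdot2^{-m}+s_m .$$

This is summable in $m$, so $J_2(X_1)<\infty$.

In the same units, the law of $X_1+X_2$ agrees on $[0,\ell]$ with $v^2\,\alpha'*\alpha'$. With $\nu=\zeta+\sigma_{A\setminus\{0\}}$,

$$e^{-x}\alpha'\le\nu+\Lambda^{-1}\sigma_A*\omega .$$

The measure $\nu*\nu$ is carried by $\mathbb Z+[0,\frac12]$. By the bound on representations, the densities of $\nu*\sigma_A*\omega$ and $\sigma_A*\sigma_A*\omega*\omega$ are at most $12$ and $18$ respectively. Hence, for every integer $a$, the measure $\alpha'*\alpha'$ has density at most $42e^{a+1}/\Lambda$ on $(a+\frac12,a+1)$.

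If $a\in A+A$, then $(\alpha'*\alpha')([0,a+\frac12])\ge e^a$ and $a+1\le\ell$. Returning to the original units, we obtain

$$\int_{I_m}\frac Ff\ \ge\ s^2\cdot\frac{N^2}3\cdot\frac12\cdot\frac\Lambda{42e}=\frac1{252\,e}.$$

On $I_m$ we have $F\le v_{m-1}^2$, so $1-F\ge1/2$ for large $m$. Summing over $m$ gives $J_2(X_1+X_2)=\infty$. □

## 6 Identically distributed summands

We return to the range $1\le p<2$. For summands with a common law, Lemma 3.2 also gives the normalization of the central limit theorem. Throughout this section, $Z,Z_1,Z_2,\dots$ are independent and identically distributed, with $J_p(Z)<\infty$. This condition allows polynomial tails and densities with zeros.

**Theorem 6.1** (Weighted sums). *Let $1\le p<2$ and $|a_1|\ge\dots\ge|a_k|$. Then*

$$J_p\Big(\sum_{i=1}^ka_iZ_i\Big)\le\frac C{2-p}\,k^{p/2}|a_1|^p\,J_p(Z),\tag{6.1}$$

$$J_p\Big(\sum_{i=1}^ka_iZ_i\Big)\le\frac C{(2-p)^2}\,J_p(Z)\sum_{i=1}^k|a_i|^p\,i^{p/2-1}.\tag{6.2}$$

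*Proof.* Apply Lemma 3.2 to $X_i=a_iZ_i$, and put $\beta_i=k\lambda_i$. Then $\beta_i\ge1$ and $\sum_i\beta_i\le2k$. Since $3r/2\le1$,

$$\lambda_i^r\le k^{-r}\beta_i,\qquad\lambda_i^r\Psi(s/\lambda_i)\le k^{-r}\beta_i\Psi(ks).$$

A change of variable in each integral gives

$$\int_{B_j}w\le36\,k^{p/2}|a_1|^p\int w_Z(z)\big[2^{-jr}+\Psi(2^jk\,\tau_Z(z))\big]dz,\tag{6.3}$$

where $w_Z,\tau_Z$ refer to $Z$. Summing over $j$ and over the two tails proves (6.1).

For (6.2), group the indices into the sets $2^m\le i<2^{m+1}$. Apply (6.1) within each group and (3.1) to the sum of the groups. It remains to note that, by monotonicity,

$$\sum_{2^m\le k}2^{mp/2}|a_{2^m}|^p\le2\sum_i|a_i|^p\,i^{p/2-1}.\qquad\square$$

For measures on $\mathbb R^d$, the $p$-th power $SW_p^p$ of the sliced distance is the average of $W_p^p$ between their projections on a uniformly distributed direction $\theta\in S^{d-1}$.

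**Corollary 6.2** (Dimension-free sliced rate). *Let $1\le p<2$, and let $P$ be the law of $(Z_1,\dots,Z_d)$, with empirical measure $P_n$. For all $d,n\ge1$,*

$$\mathbb E\big(SW_p^p(P_n,P)\big)\le\frac C{(2-p)^2}\,\frac{J_p(Z)}{n^{p/2}} .$$

*Proof.* The $i$-th largest of the numbers $|\theta_1|,\dots,|\theta_d|$ is at most $i^{-1/4}\|\theta\|_4$. The sum in (6.2) is therefore at most $4d^{p/4}\|\theta\|_4^p$. Its spherical average is bounded by an absolute constant, because $\mathbb E\|\theta\|_4^4=3/(d+2)$. Conclude with (2.2). □

The last statement is an analogue for $J_p$ of the entropic central limit theorem [Ba].

**Theorem 6.3** (Central limit theorem for $J_p$). *Let $1\le p<2$, $J_p(Z)<\infty$, $\mathbb EZ=0$ and $\mathbb EZ^2=1$. If $G$ is standard normal, then as $k\to\infty$,*

$$J_p\Big(\frac{Z_1+\dots+Z_k}{\sqrt k}\Big)\longrightarrow J_p(G)<\infty .$$

*Proof.* Let $F^{(k)},f^{(k)},w^{(k)}$ refer to the normalized sum, and use (6.3) with $a_i=k^{-1/2}$. For $u>0$, the sum $\sum_{j\ge1}\Psi(2^jku)$ is bounded by (3.3) and tends to $0$ as $k\to\infty$. By dominated convergence,

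$$\limsup_{k\to\infty}\sum_{j>m}\int_{B_j}w^{(k)}\le C_p\,2^{-mr}J_p(Z).$$

The quantiles of the normalized sums converge to those of $G$. Treating both tails, we get

$$\lim_{R\to\infty}\limsup_{k\to\infty}\int_{|x|>R}w^{(k)}=0 .$$

It remains to prove convergence of the integrals over a fixed interval $[-R,R]$. The limit $J_p(G)$ is then finite by (6.1).

The functions $F^{(k)}$ converge uniformly to the normal distribution function, which settles the case $p=1$. If $p>1$, the law of $Z$ has a non-zero absolutely continuous component. Prokhorov's theorem [P] then states that the normalized sums converge to $G$ in total variation. In particular, $f^{(k)}$ converges in $L^1$ to the standard normal density $\phi$.

Split the normalized sum into two independent parts with $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ terms. The densities $g_k,g_k'$ of their absolutely continuous components converge in $L^1$ to the density $g$ of $N(0,\frac12)$. We have

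$$f^{(k)}\ge\min(g_k,g)*\min(g_k',g)\quad\text{a.e.},$$

and the right-hand side converges uniformly to $g*g=\phi$. Thus, for large $k$, the functions $w^{(k)}$ are uniformly essentially bounded on $[-R,R]$. They converge there in measure to the corresponding function for $G$, so their integrals converge. □
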